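# Primal-Dual First Order Algorithms for Distributed Optimization with Randomly Placed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex average of smooth convex losses that are dealt at random to the agents of a network, $b$ losses to each. Existing accelerated methods pay the diameter $D$, or a comparable spectral quantity, for every accelerated step. We develop primal-dual methods with multiple primal steps that need only $D+\sqrt{\kappa g/b}$ communication rounds, up to logarithmic factors. Here $\kappa$ is the condition number and $g$ is the size of the Green function of the network. On grids of dimension at least two, the costs of distance and conditioning therefore add instead of multiplying. With one random placement, the bound holds for quadratic losses and, as an eventual rate, for all twice differentiable losses. With polylogarithmically many independent placements, it holds from the start for all smooth convex losses. We also prove a lower bound for span methods on every graph. It matches up to logarithmic factors whenever balls of equal radius have comparable sizes, which includes all vertex-transitive graphs.

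## I. Introduction

We consider the problem
$$y^*:=\arg\min_{y\in\mathbb R^d}F(y),\qquad F(y)=\frac1N\sum_{j=1}^N\phi_j(y).\tag{1}$$
The $N=nb$ losses are stored by $n\ge2$ agents, which form a connected undirected graph $\mathcal G(\mathcal V,\mathcal E)$ of diameter $D$. Each agent has $b$ storage slots, and a *placement* is a bijection from losses to slots. If $f_i$ is the average of the losses at agent $i$, then (1) is equivalent to the consensus problem
$$\min_{x_1,\dots,x_n}\ \sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad x_i=x_{i'}\ \text{ for all }(i,i')\in\mathcal E.\tag{2}$$

One line of work solves (2) through its augmented Lagrangian. Mansoori and Wei [1], [2] replace the exact minimization in the method of multipliers (MM) by $T$ primal steps that may reuse one gradient. They ask how close such a method comes to MM, and when it pays to recompute a gradient or to communicate again. They prove linear convergence. On randomly generated local functions, they also observe that the number of steps grows slowly with the network.

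A second line settles the worst case over placements. Let $\kappa$ and $\chi$ be the condition numbers of the functions and of the network. Then order $\sqrt{\kappa\chi}\log(1/\epsilon)$ rounds are necessary and sufficient [3], [4], and a spanning tree allows $D$ in place of $\sqrt\chi$ [3]. The local condition number can be replaced by that of $F$ at a logarithmic cost [5]. The hard instances put complementary functions at opposite ends of the network, which shuffled data rarely does.

A third line exploits shuffling through the similarity of each $f_i$ to $F$ [6], [7]. With a central server, about $1+\sqrt{\kappa/b}$ rounds suffice for quadratics [8], and for general losses if extra random copies of the data are stored [9]. On a network, these counts are multiplied by $D$, and decentralized similarity bounds carry the factor $\sqrt\chi$ [10]. For $b=1$ they give no gain.

In this paper we show that, for random placements, the factor multiplying $\sqrt{\kappa/b}$ can be reduced to $\sqrt g$. The quantity $g$, defined in (4), measures the Green function of the network. It has order $n$ on a ring, order $\log n$ on a two-dimensional torus, and order one on tori of higher dimension. Omitting logarithmic factors, the numbers of rounds compare as follows.

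| Network | Arbitrary placement | Random, using [8], [9] | Random, this paper |
|---|---|---|---|
| Any graph | $D\sqrt\kappa$ | $D+D\sqrt{\kappa/b}$ | $D+\sqrt{D\kappa/b}$ |
| Ring | $n\sqrt\kappa$ | $n+n\sqrt{\kappa/b}$ | $n+\sqrt{n\kappa/b}$ |
| Torus of fixed dimension $\nu\ge2$ | $n^{1/\nu}\sqrt\kappa$ | $n^{1/\nu}(1+\sqrt{\kappa/b})$ | $n^{1/\nu}+\sqrt{\kappa/b}$ |

With one placement, the last column holds for quadratics and, after an initial phase, for twice differentiable losses (Theorem III.4). It also holds globally for logistic regression, with Hessian-vector products and an additional problem-dependent factor (Corollary III.5). For arbitrary smooth convex losses it holds globally and in any dimension, given polylogarithmically many independent placements (Theorem III.7). The last two entries of that column are optimal among span methods (Section IV).

Our basic step is the corrected local problem of DANE [6] with the augmentation term added. Equivalently, it is MM with the classical least squares multiplier [11]. The main observation is that a penalty of order $g$ already makes the augmented Lagrangian behave as though all agents held the same function. The proof uses matrix concentration in the manner of [8], [12]. Related random walk quantities govern noise in consensus [13] and stepsizes in decentralized stochastic gradient descent [14]. We are not aware of an earlier bound of this kind for exact accelerated methods.

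Section II develops the algorithms and Section III analyzes them. Section IV gives the lower bound and treats specific topologies. Section V concludes.

## II. Algorithm Development

Give the edges nonnegative weights whose support connects all agents. Let $A$ be the weighted incidence matrix, so that $B=A'A$ is the weighted Laplacian, and scale the weights so that $\operatorname{tr}B=n$. Network matrices act blockwise on $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$. We write $\bar x$ for the average of the blocks, $\mathbf 1y$ for $(y,\dots,y)$, and $\|x\|_C^2=x'Cx$. Problem (2) becomes
$$\min_x f(x)=\sum_if_i(x_i)\quad\text{s.t.}\quad Ax=0.\tag{3}$$

The pseudoinverse $B^+$ is the Green function of the network. Define
$$g=\max_{i,i'}\,(e_i-e_{i'})'B^+(e_i-e_{i'}),\qquad \Omega=\tfrac12(I+\operatorname{diag}B).\tag{4}$$
Thus $g$ is the largest effective resistance, and it lies between $\max_iB^+_{ii}$ and $4\max_iB^+_{ii}$. It is the least constant such that
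$$(u_i-u_{i'})^2\le g\,u'Bu\qquad\text{for all }u\in\mathbb R^n\text{ and all }i,i'.\tag{5}$$

**Assumption 1.** Each $\phi_j$ is convex with an $L$-Lipschitz gradient. The average $F$ is $m$-strongly convex with an $\bar L$-Lipschitz gradient, where $0<m\le\bar L\le L$.

**Assumption 2.** The losses, the weighted graph and the initial point are fixed first. The placements are then drawn uniformly and independently.

Both assumptions hold throughout. No similarity between losses is assumed. We write $\kappa=L/m$, $\bar\kappa=\bar L/m$ and $F^*=F(y^*)$. A *gradient evaluation* is one evaluation of $\nabla f$. In a *round*, each agent sends one vector to each neighbor. The agents know the constants above and a breadth-first spanning tree, so an exact average costs at most $2D$ rounds.

The augmented Lagrangian of (3) is
$$\mathcal L_\beta(x,\lambda)=f(x)+\lambda'Ax+\tfrac\beta2x'Bx.$$
The usual dual step $\lambda\leftarrow\lambda+\beta Ax$ needs a large penalty even on easy problems. Take $f_i(x_i)=\frac L2\|x_i\|^2-c_i'x_i$. Then MM multiplies the dual error associated with an eigenvalue $\sigma>0$ of $B$ by $L/(L+\beta\sigma)$, so the spectral gap dictates $\beta$.

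We instead use a least squares solution $\lambda(y)$ of $\nabla f(\mathbf 1y)+A'\lambda=0$. It satisfies
$$A'\lambda(y)=\mathbf 1\nabla F(y)-\nabla f(\mathbf 1y).\tag{6}$$
Only this product is needed. It costs one gradient evaluation and one average, and it is exact in the example above.

### A. One placement

We recall the Chebyshev iteration [15, Ch. 12]. Let $q$ be a quadratic with Hessian $C\succ0$. Let $P\succ0$ be a preconditioner such that the spectrum of $PC$ lies in $[a_1,a_2]$, with $a_1>0$. The iteration is
$$v^{t+1}=v^t-\alpha_tP\nabla q(v^t)+\gamma_t(v^t-v^{t-1}),$$
with coefficients that depend only on the interval. A *Chebyshev cycle* consists of $\lceil\sqrt{a_2/a_1}\rceil$ steps. It multiplies the error by $p(PC)$, where $p$ is a polynomial bounded by $2e^{-2}<\frac12$ in absolute value on the interval. Its output is therefore
$$v^0-Z\nabla q(v^0),\qquad Z=Z',\qquad\tfrac12C^{-1}\preceq Z\preceq\tfrac32C^{-1},\tag{7}$$
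because $C^{1/2}ZC^{1/2}=I-p(C^{1/2}PC^{1/2})$. In particular, a cycle divides the optimality gap by at least four.

For a failure probability $\delta\in(0,1)$, set
$$\ell=\ln\frac{2nd}\delta,\qquad s=m+\frac{512L\ell}N,\qquad\beta=\frac{512Lg\ell}b,\tag{8}$$
$$c=s+\min\{2\bar L,4\beta\},\qquad\Lambda=3(s+2\bar L+4\beta).$$
Given $y$, define
$$C(v)=c\,\Omega v+\begin{cases}\beta Bv,&\bar L\le2\beta,\\ \nabla f(\mathbf 1y+v)-\nabla f(\mathbf 1y),&\bar L>2\beta.\end{cases}\tag{9}$$
Let $P(r)$ be the output of a Chebyshev cycle on $[c,\Lambda]$, started at $v=0$, with gradient $C(v)-r$ and preconditioner $\Omega^{-1}$. This cycle has $T=\lceil\sqrt{\Lambda/c}\rceil$ steps. In the first case of (9), these steps communicate while the gradient stays frozen, as in [1]. In the second, they evaluate gradients without communicating.

> **Algorithm 1.** The direction $\mathcal S(y)$ is computed in three steps.
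>
> 1. *Dual step.* Form (6) and let $\Phi(x)=\mathcal L_\beta(x,\lambda(y))+\frac s2\|x-\mathbf 1y\|_\Omega^2$.
> 2. *Primal steps.* From $x=\mathbf 1y$, run a Chebyshev cycle on $[s/(2c),9/4]$ with preconditioned gradient $P(\nabla\Phi(x))$.
> 3. *Average.* Return $\mathcal S(y)=y-\bar x$.
>
> For $k=0,1,\dots$, run a Chebyshev cycle on $[m/(4s),3]$ from $y^k$, with $\mathcal S$ as the preconditioned gradient, and call its output $\tilde y$. Let $y^{k+1}$ be whichever of $\tilde y$ and $y^k-\nabla F(y^k)/\bar L$ has the smaller value of $F$.

### B. Several placements

For general losses we let the agents store several independent placements before the run begins, in the spirit of [9]. The primal steps use accelerated gradient sliding [16, Corollary 2.1], in the following form.

Let $G=G_1+G_2$ have a minimizer $\hat x$. Suppose each $G_i$ is convex with an $L_i$-Lipschitz gradient in some Euclidean norm. For any $x^0$ and $\eta>0$, sliding returns $x$ with $G(x)-G(\hat x)\le\eta\|x^0-\hat x\|^2$ after $O(1+\sqrt{L_i/\eta})$ evaluations of $\nabla G_i$, for $i=1,2$. (Apply the cited result with the constants $L_i+\eta$.)

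At the same order of cost we can ensure
$$G(x)\le G(v)+\eta\|v-x^0\|^2\qquad\text{for all }v.\tag{10}$$
To see this, apply sliding with $\eta/4$ to $G+\frac\eta2\|\cdot-x^0\|^2$, whose minimizer we call $\tilde x$. Strong convexity gives
$$G(x)\le G(v)+\tfrac\eta2\|v-x^0\|^2-\tfrac\eta2\|v-\tilde x\|^2+\tfrac\eta4\|x^0-\tilde x\|^2.$$
Then (10) follows from $\|x^0-\tilde x\|^2\le2\|x^0-v\|^2+2\|v-\tilde x\|^2$.

We increase the proximal parameter from stage to stage. As in [17], this converts bounds on distances into bounds on function values. For $t\ge0$ set
$$q_t=2^{(4/3)^t},\quad s_t=\frac{mq_t^3}{128},\quad\theta_t=\frac1{6(t+1)(t+2)},\quad\beta_t=\frac{Lgq_t}{b\theta_t},\quad\eta_t=\frac{s_t\theta_t}{2q_t}.$$
Then $s_0=m/16$ and $s_{t+1}=q_ts_t$. Let $J$ be the least index with $s_J\ge\bar L$, so that $J=O(\log\log(4\bar\kappa))$.

> **Algorithm 2.** For $k=0,1,\dots$, set $z_0=y^k$ and do the following for $t=0,\dots,J-1$.
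>
> 1. *Dual step.* Switch to an unused placement and form (6) at $y^k$.
> 2. *Primal steps.* From $x^0=\mathbf 1z_t$, find $x$ satisfying (10), in the norm $\|\cdot\|_\Omega$ and with $\eta=\eta_t$, for
> $$G(x)=\mathcal L_{\beta_t}(x,\lambda(y^k))+\tfrac{s_t}2\|x-\mathbf 1z_t\|^2.$$
> The penalty $\frac{\beta_t}2x'Bx$ is $G_2$, and the remaining terms form $G_1$.
> 3. *Average.* Set $z_{t+1}=\bar x$.
>
> Then set $y^{k+1}=z_J-\nabla F(z_J)/\bar L$.

## III. Convergence Analysis

Lemma III.1 collects the facts we need about the network. Lemma III.2 shows that the penalty in (8) evens out the local curvatures, and Lemma III.3 turns this into a contraction. Together they give Theorem III.4. Lemma III.6 plays the same role for Theorem III.7. All constants hidden in $O(\cdot)$ in this section are absolute.

**Lemma III.1.** *We have $\operatorname{tr}\Omega=n$, $I\preceq2\Omega$, $B\preceq4\Omega$, $\operatorname{tr}B^+\le(n-1)g/2$ and $D^2\le ng/2$. For all $s,\beta>0$ and all $i$,*
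$$e_ie_i'\preceq\Big(\frac1{ns}+\frac g\beta\Big)(s\Omega+\beta B).\tag{11}$$

*Proof.* The first three claims follow from (4) and $B\preceq2\operatorname{diag}B$. The resistances in (4), summed over ordered pairs, equal $2n\operatorname{tr}B^+$. This gives the fourth claim.

Let $u$ be the graph distance from one endpoint of a diameter. Then $u'Bu$ is at most the total edge weight $n/2$, and (5) gives the fifth claim.

Finally, for any $u\in\mathbb R^n$ let $a=\frac1n\sum_i\Omega_{ii}u_i$. Then $na^2\le u'\Omega u$, and $|u_i-a|\le\sqrt{g\,u'Bu}$ by (5). The Cauchy–Schwarz inequality gives
$$u_i^2\le\Big(\frac1{ns}+\frac g\beta\Big)(sna^2+\beta u'Bu),$$
which proves (11). ∎

Let $Q_1,\dots,Q_N$ be symmetric matrices with $0\preceq Q_j\preceq LI$, whose mean $\bar H$ satisfies $mI\preceq\bar H\preceq\bar LI$. Let $H$ be block diagonal, with $i$th block equal to the mean of the matrices placed at agent $i$. With the parameters (8), define
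$$\mathcal H=H+s\Omega+\beta B,\qquad\bar{\mathcal H}=I\otimes\bar H+s\Omega+\beta B.$$
For quadratic losses with Hessians $Q_j$, the matrix $\mathcal H$ is the Hessian of $\Phi$. The matrix $\bar{\mathcal H}$ is what that Hessian would be if every agent held $F$.

**Lemma III.2.** *If the $Q_j$ do not depend on the placement, then $\frac34\bar{\mathcal H}\preceq\mathcal H\preceq\frac54\bar{\mathcal H}$ with probability at least $1-\delta$.*

*Proof.* Define
$$X_{ji}=\bar{\mathcal H}^{-1/2}(e_ie_i'\otimes Q_j/b)\bar{\mathcal H}^{-1/2},\qquad\bar X_j=\frac1n\sum_iX_{ji}.$$
By (11) and (8), $0\preceq X_{ji}\preceq\rho I$ with $\rho=1/(256\ell)$. Moreover,
$$\sum_j\bar X_j=\bar{\mathcal H}^{-1/2}(I\otimes\bar H)\bar{\mathcal H}^{-1/2}\preceq I.$$
Let $i(j)$ be the agent that holds loss $j$. We must show that $\|Y\|\le\frac14$ with the stated probability, where
$$Y=\sum_j(X_{j,i(j)}-\bar X_j)=\bar{\mathcal H}^{-1/2}\mathcal H\bar{\mathcal H}^{-1/2}-I.$$

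First let every loss choose a slot independently and uniformly, and let $\tilde Y$ be the corresponding sum. Its terms are independent, centered, and of norm at most $\rho$. Their second moments sum to at most $\rho\sum_j\bar X_j\preceq\rho I$. For independent symmetric random matrices $Y_j$, we have [18, Lemma 3.4]
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{Y_j}\Big).$$
Together with $e^u\le1+u+u^2$ on $[-1,1]$, this gives
$$\mathbb E\operatorname{tr}e^{t\tilde Y}\le nd\,e^{t^2\rho}\qquad\text{for }|t|\le1/\rho.\tag{12}$$

We now couple the independent choices to a placement $\pi$. In each chosen slot, keep one claimant selected uniformly at random. Match the other losses to the empty slots uniformly at random.

This construction is invariant under relabeling the losses and under relabeling the slots. Hence $\pi$ is uniform. Given $\pi$, loss $j$ originally chose $\pi(j)$ with a probability that depends on neither $j$ nor $\pi$, and all other slots are equally likely. That probability is the expected fraction of chosen slots, namely $1-(1-1/N)^N$.

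The conditional law of the choice is therefore a mixture of the point mass at $\pi(j)$ and the uniform law. The point mass has weight $\gamma=1-(1-1/N)^{N-1}\ge\frac12$. Consequently $\mathbb E[\tilde Y\mid\pi]=\gamma Y$.

The trace exponential is convex, so by Jensen's inequality (12) also holds with $\gamma Y$ in place of $\tilde Y$. Markov's inequality with $t=\pm1/(16\rho)$ gives
$$\Pr\big(\|Y\|>\tfrac14\big)\le2nd\,e^{t^2\rho-|t|/8}=2nd\,e^{-\ell}=\delta.\qquad∎$$

The next lemma involves no randomness.

**Lemma III.3.** *One iteration of Algorithm 1 uses*
$$O\Big(D+\sqrt{\kappa g\ell/b}\Big)\text{ rounds}\quad\text{and}\quad O\Big(\sqrt{\bar\kappa+\kappa\ell/N}\Big)\text{ gradient evaluations}.\tag{13}$$
*If the losses are quadratic and $\frac12\bar{\mathcal H}\preceq\mathcal H\preceq\frac32\bar{\mathcal H}$, then $F(\tilde y)-F^*\le\frac14(F(y^k)-F^*)$.*

*Proof.* We begin with the contraction. For quadratic losses, the map $C$ in (9) is a symmetric matrix. We claim that
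$$\frac scC\preceq\mathcal H\preceq\frac32C,\qquad c\,\Omega\preceq C\preceq\Lambda\Omega.\tag{14}$$

In the first case, $C=(s+2\bar L)\Omega+\beta B\succeq\bar{\mathcal H}$ and $\mathcal H\succeq s\Omega+\beta B\succeq(s/c)C$. The bounds on $C$ follow from $0\preceq B\preceq4\Omega$.

In the second case, $C=H+(s+4\beta)\Omega\succeq\mathcal H$ and $\mathcal H\succeq H+s\Omega\succeq(s/c)C$. Also $\mathcal H\preceq\frac32\bar{\mathcal H}\preceq\frac\Lambda2\Omega$, so $C\preceq\mathcal H+4\beta\Omega\preceq\Lambda\Omega$. This proves (14).

By (7), $P$ is a symmetric matrix between $\frac12C^{-1}$ and $\frac32C^{-1}$. The spectrum of $P\mathcal H$ therefore lies in $[s/(2c),9/4]$, and (7) applies to the primal steps as well. By (6), $\nabla\Phi(\mathbf 1y)=\mathbf 1\nabla F(y)$. With the isometry $Uy=\mathbf 1y/\sqrt n$, we obtain
$$\mathcal S(y)=S\nabla F(y),\qquad S=U'ZU,\qquad\tfrac12\mathcal H^{-1}\preceq Z\preceq\tfrac32\mathcal H^{-1},$$
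where $Z$ does not depend on $y$.

Since $\mathcal H\succeq\frac12I\otimes\bar H$, we have $S\preceq3\bar H^{-1}$. For the other direction,
$$U'\mathcal H^{-1}U\succeq(U'\mathcal HU)^{-1}=(\bar H+sI)^{-1}\succeq\frac m{2s}\bar H^{-1},$$
where the last step uses $s\ge m$. Hence the spectrum of $S\bar H$ lies in $[m/(4s),3]$, and the outer cycle divides the gap by at least four.

We now count operations. One direction $\mathcal S(y)$ takes two averages, $O(\sqrt{c/s})$ evaluations of $\nabla\Phi$, and $O(\sqrt{\Lambda/s})$ evaluations of $C$. In either case of (9), this is $O(D+\sqrt{1+\beta/s})$ rounds and $O(\sqrt{1+\bar L/s})$ gradient evaluations.

An iteration uses $O(\sqrt{s/m})$ directions, and the final comparison adds $O(D)$ rounds. The totals are $O(D\sqrt{s/m}+\sqrt{\beta/m})$ rounds and $O(\sqrt{(s+\bar L)/m})$ gradient evaluations. Lemma III.1 gives $D^2s\le D^2m+\beta/2$, and (13) follows. ∎

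**Theorem III.4.** *Suppose that the losses are twice differentiable at $y^*$, and run Algorithm 1 with one random placement. Each iteration has the cost (13), and $y^k\to y^*$ for every placement. With probability at least $1-\delta$, there is a finite $k_0$ such that*
$$F(y^{k+1})-F^*\le\tfrac12\big(F(y^k)-F^*\big)\qquad\text{for all }k\ge k_0.$$
*For quadratic losses one can take $k_0=0$.*

*Proof.* The comparison with a gradient step makes the gap contract by a factor of at most $1-1/\bar\kappa$ in every iteration. Hence $y^k\to y^*$.

The matrices $Q_j=\nabla^2\phi_j(y^*)$ do not depend on the placement, so Lemma III.2 applies to them. We work on its event. For quadratic losses, Lemma III.3 completes the proof.

In general, the map $y^k\mapsto\tilde y$ is a finite composition of linear maps and gradients of losses. If $y^k=y^*$, no iterate moves, and every gradient is evaluated at $y^*$. By the chain rule, the map is differentiable at $y^*$. Its derivative is the same as when each loss is replaced by its second order Taylor polynomial at $y^*$. Lemma III.3 therefore gives
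$$\|\tilde y-y^*\|_{\bar H}\le\big(\tfrac12+o(1)\big)\|y^k-y^*\|_{\bar H}.$$
Since $F(y)-F^*=(\frac12+o(1))\|y-y^*\|_{\bar H}^2$, the ratio of consecutive gaps is at most $\frac14+o(1)$. ∎

The theorem does not bound $k_0$ for nonquadratic losses. We can remove this initial phase when the losses are twice continuously differentiable and, for some $M>0$,
$$\nabla^2\phi_j(u)\preceq e^{M\|u-v\|}\nabla^2\phi_j(v)\qquad\text{for all }u,v,j.\tag{15}$$
Regularized logistic regression satisfies (15) with $M$ equal to the largest norm of a feature vector. We follow the regularization path with Newton steps, as in [19]. What matters here is that this path does not depend on the placement.

**Corollary III.5.** *Assume (15), let $R_0\ge\|y^0-y^*\|$ be a known positive bound, and allow local Hessian-vector products. There is $Q=O((1+MR_0)\log(2+\bar\kappa MR_0))$ such that the following holds with one placement and probability at least $1-\delta$. A point with $F(y)-F^*\le\epsilon(F(y^0)-F^*)$ is found by $O(Q+\log(1/\epsilon))$ iterations of Algorithm 1 on quadratic models. Each iteration has the cost (13) with $\ell=\ln(2ndQ/\delta)$.*

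*Proof.* For $\sigma\ge m$, add $\frac{\sigma-m}2\|y-y^0\|^2$ to each loss. This preserves (15) and does not increase $\kappa$ or $\bar\kappa$. Call the new average $F_\sigma$ and its minimizer $y_\sigma$. Then $\|y_\sigma-y^0\|\le R_0$.

Put $r_0=1/(100M)$, and call $y$ *good for $\sigma$* if $F_\sigma(y)-F_\sigma(y_\sigma)\le\sigma r_0^2/2$. Such a point is within $r_0$ of $y_\sigma$. The point $y^0$ is good for $\sigma=\max\{m,\bar LR_0^2/r_0^2\}$. From there, repeatedly divide $\sigma$ by $1+\min\{1,r_0/(4R_0)\}$, stopping at $m$. Let $Q$ be the number of values visited. It satisfies the stated bound.

With probability at least $1-\delta$, Lemma III.2 holds for the Hessians at all $Q$ points $y_\sigma$. By (15), the condition of Lemma III.3 then holds for the Hessians at every good point, because $\frac54e^{0.02}<\frac32$ and $\frac34e^{-0.02}>\frac12$.

Let $y$ be good, and put $W=\nabla^2F_\sigma(y)$. On the ball of radius $r_0$ around $y_\sigma$, all Hessians of $F_\sigma$ lie between $e^{-0.02}W$ and $e^{0.02}W$. The exact Newton point is therefore within $0.03\|y-y_\sigma\|_W$ of $y_\sigma$ in the $W$-norm. Three iterations of Algorithm 1 on the quadratic model at $y$ divide the $W$-distance to the Newton point by at least eight. They give $y^+$ with
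$$\|y^+-y_\sigma\|_W\le\tfrac16\|y-y_\sigma\|_W.$$
Since $W\succeq\sigma I$ and $\|y-y_\sigma\|_W^2\le e^{0.02}\sigma r_0^2$, the point $y^+$ stays in the ball. Its gap is thus at most $e^{0.04}/36<1/16$ times that of $y$.

Let $\sigma'$ be the next value, and write the gap of $y^+$ for $F_{\sigma'}$ as $\sigma'\xi^2/2$. Then $\|y^+-y_{\sigma'}\|\le\xi$. Comparing $F_{\sigma'}$ with $F_\sigma$ gives
$$\frac{\sigma'\xi^2}2\le\frac{\sigma r_0^2}{32}+(\sigma-\sigma')R_0\xi\le\frac{\sigma'r_0^2}{16}+\frac{\sigma'r_0\xi}4.$$
Hence $\xi\le r_0$, and $y^+$ is good for $\sigma'$.

The value $F_\sigma(y)$ never increases along this process, so we reach $\sigma=m$ with $F(y)\le F(y^0)$. Each further Newton step divides the gap by at least 16. ∎

We now turn to Algorithm 2, which needs no second derivatives. Within iteration $k$, let $p_t$ minimize $F+\frac{s_t}2\|\cdot-z_t\|^2$, and define
$$\Delta=F(y^k)-F^*,\qquad\Psi_t=F(p_t)-F^*+\tfrac{s_t}2\|p_t-z_t\|^2.$$

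**Lemma III.6.** *Conditionally on all placements used before stage $t$,*
$$\mathbb E\Big[\frac{s_t}2\|z_{t+1}-p_t\|^2\Big]\le\Big(\frac{Lg}{b\beta_t}+\frac{2\eta_t}{s_t}\Big)(\Psi_t+\Delta).$$

*Proof.* The conditioning fixes $y^k$, $z_t$ and $p_t$. Define the vectors
$$\xi_j=\nabla\phi_j(p_t)-\nabla\phi_j(y^k)-\nabla F(p_t)+\nabla F(y^k),$$
which sum to zero, and let $v=\frac1N\sum_j\|\xi_j\|^2$. Convexity and smoothness give, for every $u$,
$$\frac1N\sum_j\|\nabla\phi_j(u)-\nabla\phi_j(y^*)\|^2\le2L(F(u)-F^*).$$
Applying this at $p_t$ and at $y^k$ yields $v\le4L(\Psi_t+\Delta)$.

Let $w=\nabla G(\mathbf 1p_t)$. By (6) and $\nabla F(p_t)=s_t(z_t-p_t)$, the block $w_i$ is the mean of the $\xi_j$ placed at agent $i$. In particular, $\sum_iw_i=0$. The vectors in two distinct slots have expected inner product $-v/(N-1)$, so
$$\mathbb E[w_i'w_{i'}]=\frac{Nv}{b(N-1)}1_{\{i=i'\}}-\frac v{N-1}.$$
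The matrix $B^+$ annihilates constant vectors. By Lemma III.1,
$$\mathbb E[w'B^+w]=\frac{Nv}{b(N-1)}\operatorname{tr}B^+\le\frac{ngv}{2b}.\tag{16}$$

Convexity of $f$ gives, for every $x$,
$$\begin{aligned}G(x)-G(\mathbf 1p_t)&\ge w'(x-\mathbf 1p_t)+\frac{\beta_t}2x'Bx+\frac{s_t}2\|x-\mathbf 1p_t\|^2\\&\ge-\frac{w'B^+w}{2\beta_t}+\frac{ns_t}2\|\bar x-p_t\|^2.\end{aligned}$$
For the computed $x$, (10) and $\operatorname{tr}\Omega=n$ bound the left side by $\eta_tn\|p_t-z_t\|^2\le2n\eta_t\Psi_t/s_t$. We divide by $n$, take expectations and use (16). ∎

**Theorem III.7.** *In every dimension, Algorithm 2 satisfies*
$$\mathbb E[F(y^k)-F^*]\le2^{-k}(F(y^0)-F^*).$$
*Each iteration uses $J=O(\log\log(4\bar\kappa))$ new independent placements, $O(\sqrt\kappa)$ gradient evaluations, and $O(DJ+\sqrt{\kappa g/b})$ rounds.*

*Proof.* The point $p_t$ is a candidate in the minimization that defines $p_{t+1}$. Hence
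$$\Psi_{t+1}\le\Psi_t+q_t\frac{s_t}2\|z_{t+1}-p_t\|^2.$$
By Lemma III.6, the conditional expectation of $\Psi_{t+1}+\Delta$ is at most $(1+2\theta_t)(\Psi_t+\Delta)$. We also have $\sum_t2\theta_t\le\frac13$ and $\Psi_0\le\frac{s_0}2\|y^k-y^*\|^2\le\Delta/16$. Conditionally on the earlier iterations, therefore,
$$\mathbb E\Psi_J\le\big(\tfrac{17}{16}e^{1/3}-1\big)\Delta\le\Delta/2.$$
The final gradient step satisfies
$$F(y^{k+1})\le\min_u\Big\{F(u)+\tfrac{\bar L}2\|u-z_J\|^2\Big\}\le F^*+\Psi_J.$$
This proves the rate.

In the norm $\|\cdot\|_\Omega$, the gradients of $G_1$ and $G_2$ have Lipschitz constants at most $2(L+s_t)\le4L$ and $4\beta_t$. Our parameters give
$$\frac L{\eta_t}=\frac{256\kappa}{q_t^2\theta_t},\qquad\frac{\beta_t}{\eta_t}=\frac{256\kappa g}{b\,q_t\theta_t^2}.$$
Since $q_t$ grows doubly exponentially, the square roots of these terms sum to $O(\sqrt\kappa)$ and $O(\sqrt{\kappa g/b})$. Each stage adds $O(1)$ gradient evaluations and $O(D)$ rounds. ∎

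**Remark 1.** Algorithm 1 prescribes the number of primal steps, a choice left open in [1]. When $\bar L\le2\beta$, it freezes each gradient for $T=O(\sqrt{Lg\ell/(b\bar L)})$ steps. These steps permit an effective stepsize of order $1/(\bar L+s)$, although single agents may have curvature $L\gg\bar L$. When $g$ is bounded, this bound on $T$ depends on the network size only through $\ell$.

## IV. Lower Bounds and Network Topologies

Let $V_-(r)$ and $V_+(r)$ be the smallest and largest numbers of agents in a ball of radius $r$, and define
$$\Gamma=\max_{0\le r<D}\frac{(r+1)^2}{V_-(r)},$$
where $r$ ranges over integers. Since $V_-(r)\ge r+1$ in this range, $\Gamma\le D$. We first choose edge weights that make $g$ nearly as small as $\Gamma$.

**Lemma IV.1.** *Every connected graph has edge weights with $g\le128\,\Gamma\log_2^2(2D)$.*

*Proof.* Let $t_*=\lfloor\log_2D\rfloor+1$. For $0\le t\le t_*$, let $U_t$ be a maximal set of agents at pairwise distances at least $2^t$. Then $U_0=\mathcal V$, and $U_{t_*}$ consists of one agent $o$.

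For $t<t_*$, join each agent of $U_t$ to $U_{t+1}$ by a shortest path. This path has fewer than $2^{t+1}$ edges. Add $2^t$ to the weight of each of its edges. Let $B_0$ be the resulting Laplacian.

The balls of radius $\lceil2^{t-1}\rceil-1$ around the agents of $U_t$ are disjoint. Hence $|U_t|\le4n\Gamma/4^t$, and level $t$ adds total weight at most $8n\Gamma$. It follows that $\operatorname{tr}B_0\le16n\Gamma t_*$.

Let $u\in\mathbb R^n$. The squared change of $u$ along one of the paths is at most twice that path's contribution to $u'B_0u$. Every agent reaches $o$ through one path from each level, so $(u_i-u_o)^2\le2t_*u'B_0u$. Hence $(u_i-u_{i'})^2\le8t_*u'B_0u$. Rescaling $B_0$ to have trace $n$ gives $g\le128\Gamma t_*^2$. ∎

For the lower bound we use *span methods*, as in [3], [20]. Each agent has a memory, which is a subspace of $\mathbb R^d$ and is initially $\{0\}$. The memories evolve as follows.

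- Before and after each round, an agent may enlarge its memory to the smallest subspace that contains it and is mapped into itself by the gradients of all losses that the agent stores.
- In a round, each memory is replaced by its sum with the neighboring memories.

At the end, each agent outputs a point of its memory. For quadratic losses, this model allows exact local minimization, messages of any length, and full knowledge of the graph and the placements. Algorithms 1 and 2, started at zero, are span methods.

The proof splits the usual chain quadratic among logarithmically many classes of losses. This device was used in [9] for networks with a central server.

**Theorem IV.2.** *Let the agents store $K$ independent placements. Let $r\ge0$ be an integer with $2KV_+(r)\le n$, and put $h=\lceil\log_2(2n)\rceil$. For every $L>m>0$ and $\epsilon\in(0,1)$, there are $m$-strongly convex, $L$-smooth quadratic losses in dimension $O(1+\sqrt\kappa\ln(1/\epsilon))$ with the following property.*

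*With probability at least $\frac12$, every span method whose outputs all satisfy $F(y)-F^*\le\epsilon(F(0)-F^*)$ uses a number of rounds*
$$R\ge\max\left\{\frac D{3K},\ \frac{r+1}{12h^{3/2}}\sqrt{\frac{\kappa-1}{KbV_+(r)}}\,\ln\frac1\epsilon\right\}.$$

*Proof.* Write $V=V_+(r)$ and $a=\lfloor\min\{n/(2KV),n/h\}\rfloor$. Since $2\le h\le n$, we have $a\ge1$ and $a\ge n/(2hKV)$. Fix $h$ disjoint classes of $a$ losses each.

For a given ball of radius $r$ to store a loss of every class, there must be a loss and a placement for each class that put that loss in the ball. A union bound over these choices gives probability at most $(aK)^h(V/n)^h\le2^{-h}$. Thus, with probability at least $\frac12$, every ball of radius $r$ misses some class. We work on this event.

*The losses.* Put $\tau=(L-m)a/(4N)$, and let $\zeta\in(0,1)$ solve $m\zeta=\tau(1-\zeta)^2$. Set $t^*=\frac12\sqrt{\tau/m}\ln(1/\epsilon)$ and $d=\lceil t^*\rceil+1$. Define
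$$\psi_t(y)=\tfrac12(y_t-y_{t+1})^2\quad(1\le t<d),\qquad\psi_d(y)=\tfrac12(1-\zeta)y_d^2.$$
Every loss contains the term $\frac m2\|y\|^2$. A loss of class $l$ also contains $\frac{L-m}4\sum_{t\equiv l\ (\mathrm{mod}\ h)}\psi_t$. One distinguished loss also contains $-N\tau(1-\zeta)y_1$.

The Hessian of $\sum_t\psi_t$ is at most $4I$, so all losses have the required curvature. Their average is
$$F(y)=\frac m2\|y\|^2+\tau\sum_{t=1}^d\psi_t(y)-\tau(1-\zeta)y_1.$$
Substitution in the optimality conditions gives $y_t^*=\zeta^t$. Hence $F(0)-F^*=\frac12\tau\zeta(1-\zeta)$, and this value would be the same in every dimension.

Let $E_t$ be the span of the first $t$ coordinate vectors, with $E_t=\mathbb R^d$ for $t\ge d$. The gap $F(y)-F^*$ is the quadratic part of $F$ evaluated at $y^*-y$. For $y\in E_t$ and $t<d$, keep only the terms that involve coordinates beyond $t$ alone. They form the same quadratic in dimension $d-t$, evaluated at $\zeta^t(\zeta,\zeta^2,\dots)$. Hence
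$$F(y)-F^*\ge\zeta^{2t}(F(0)-F^*).$$
Since $\ln(1/\zeta)\le\zeta^{-1/2}-\zeta^{1/2}=\sqrt{m/\tau}$, an accurate output cannot lie in $E_t$ with $t<t^*$.

*The speed of progress.* Suppose that all memories lie in $E_t$, with $t\ge1$, at the start or immediately after a round. Fix an agent $i$ and a class $l$ that its ball misses. Choose $t'\in[t,t+h-1]$ with $t'\equiv l\pmod h$. The gradients of all losses in that ball map $E_{t'}$ into itself.

By induction on $u=0,\dots,r$, after $u$ further rounds and the subsequent local work, all agents within distance $r-u$ of $i$ have their memories in $E_{t'}$. Since $i$ was arbitrary, all memories lie in $E_{t+h-1}$ up to and immediately after round $r+1$.

After $R$ rounds and the final local work, all memories therefore lie in some $E_t$ with $t\le h(R/(r+1)+1)$. Accuracy requires
$$R+r+1\ge\frac{(r+1)t^*}h\ge\frac{r+1}{6h^{3/2}}\sqrt{\frac{\kappa-1}{KbV}}\,\ln\frac1\epsilon.\tag{17}$$

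*The diameter term.* An agent at distance more than $R$ from every copy of the distinguished loss still has memory $\{0\}$. Hence $K$ balls of radius $R$ cover the graph. This forces $R\ge r+1$, and (17) then gives the second term of the bound.

Each of these balls contains at most $2R+1\le3R$ vertices of a shortest path of length $D$. This gives the first term. ∎

**Corollary IV.3.** *Suppose that $V_+(r)\le c_0V_-(r)$ for all $r$, that $\kappa\ge2$, and that $n\ge2K$. In the setting of Theorem IV.2, span methods need at least an absolute constant times*
$$\frac DK+\frac1{(c_0Kh)^{3/2}}\sqrt{\frac{\kappa\Gamma}b}\,\ln\frac1\epsilon$$
*rounds. For bounded $c_0$, their round complexity is therefore $D+\sqrt{\kappa\Gamma/b}$, up to factors polylogarithmic in $n,d,\kappa$ and $1/\epsilon$, in each of the following settings:*

1. *quadratic losses with one placement;*
2. *general losses with the placements required by Theorem III.7.*

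*In both settings, $d$ is taken to be at least the dimension in Theorem IV.2.*

*Proof.* Let $r$ attain the maximum that defines $\Gamma$, and put $r'=\lfloor r/(6c_0K)\rfloor$. If $r'=0$, then $2KV_+(r')\le n$. If $r'\ge1$, a shortest path of length $D$ carries the centers of at least $D/(3r')$ disjoint balls of radius $r'$. Then $V_+(r')\le3c_0nr'/D\le n/(2K)$.

Theorem IV.2 therefore applies at radius $r'$. Moreover, $r'+1\ge(r+1)/(12c_0K)$ and $V_+(r')\le c_0V_-(r)$. This gives the lower bound. The upper bounds are Theorems III.4 and III.7 with the weights of Lemma IV.1. ∎

The corollary covers all vertex-transitive graphs, for which $c_0=1$, and cubic grids of fixed dimension. On a ring, $\Gamma$ has order $n$. On a grid or torus of dimension at least two, it is bounded. Together with $\Gamma\le D$, this gives the last column of the table in Section I. On tori no special weights are needed, since equal weights give $g$ of order $n$, $\log n$ and $1$ in dimension one, two and at least three [21, Ch. 10].

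**Remark 2.** The randomness of the placement cannot be dropped. In the proof of Theorem IV.2, take two classes that fill two opposite slabs of a torus, each slab holding about a quarter of the agents. Then $a/N$ is a constant, and no ball whose radius is a small fraction of $D$ meets both classes. For $\kappa\ge2$, the same argument forces order $D\sqrt\kappa\ln(1/\epsilon)$ rounds, as in [3].

## V. Final Remarks

We have developed primal-dual methods that combine multiple primal steps with a least squares dual step. For randomly placed data, the penalty they need is set by the Green function of the network rather than by its spectral gap. The diameter then enters the communication cost only additively. Under the conditions of Corollary IV.3, the resulting number of rounds is optimal among span methods up to logarithmic factors.

Two questions remain open. For arbitrary smooth convex losses, our global guarantee uses several placements, and we do not know whether one suffices. On graphs whose balls of equal radius differ greatly in size, our upper and lower bounds need not agree. We have not optimized the numerical constants or tested the methods experimentally.
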